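# Blind Spots and the Evolutionary Stability of Correctly Specified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observable bias usually pays, because commitment brings a first-order gain at a second-order cost. I show that this logic fails for Bayesians whose only error is to rule out some values of a smoothly distributed fundamental. Consider smooth symmetric games with an identified fundamental and a unique, regular, interior equilibrium. The fitness advantage of a small interior misspecification is at most of the order of its expected Kullback–Leibler misfit, even when play affects the data. I give one divergence inequality under which the correct model repels all such entrants, and another under which it is invaded. They leave only a boundary case when the fundamental is one-dimensional or play merely rescales information. In a class of linear-quadratic games with strategic substitutes and Gaussian feedback, I let every closed set of parameter values compete. The mean and dispersion of beliefs in a stable society are then unique and globally stable. In linear Cournot duopoly with real-valued quantities and gamma-distributed demand, this society is correctly specified exactly when the coefficient of variation of demand is at least one half.

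## 1 Introduction

A Bayesian whose prior excludes the truth settles on the best-fitting false belief (Berk, 1966; Esponda and Pouzo, 2016). In a game, a false belief that opponents can observe is a commitment. A small commitment typically gains more through the opponent's response than it loses through misoptimization, so biased types outperform rational ones (Heifetz, Shannon and Spiegel, 2007).

He and Libgober (2025) bring this argument to misspecified learning. With finitely many situations and strategies, and under identifiability and uniqueness conditions, they construct a model whose adherents infer their way to the Stackelberg strategy of each situation. It invades a correctly specified society whenever commitment has value.

Does the value of commitment always defeat correct specification? When it does, which models take its place? The entrant of He and Libgober holds conjectures tailored to a known list of situations. I study a world that is as rich as the agents' conjectures: every parameter value they could believe might be true, and a model errs only by ruling some values out. Evolution can then no longer pick a belief for each situation. It picks a set, and the likelihood picks from that set. This constraint can overturn the standard conclusion.

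### 1.1 Summary of the Setup

A situation is a parameter $\theta\in\mathbb R^d$ drawn from a density. A model is a closed set of parameter values, and the values it omits form its *blind spot*. Agents are randomly matched and observe each other's group. Each adopts the belief in her model that best fits the data from all her matches, and best responds under it. The equilibrium and stability concepts are those of He and Libgober (2025).

### 1.2 Misfit and the Value of Commitment

By the envelope theorem, an agent's error is, to first order, the negative gradient of her model's statistical misfit. Integrating by parts over situations turns the commitment gain, which is linear in the error, into a term proportional to the misfit, which is quadratic in the error. Gain and cost are therefore of the same order, and either can dominate.

Theorem 1 makes this precise for small blind spots in the interior of the parameter space, under the smoothness, uniqueness and identification assumptions of Section 2. Correct specification is stable if the density of situations does not rise too quickly in the direction in which agents would like to be mistaken. It is fragile if the density rises quickly enough somewhere.

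The main difficulty is belief endogeneity. Beliefs affect play and play affects the data, so equilibrium beliefs do not minimize any fixed objective, and the envelope theorem does not apply to them. I show that their average departure from a fixed-objective benchmark is also of second order. The resulting correction vanishes when $d=1$, or when play only rescales information. In those cases the criterion is exact up to its boundary.

### 1.3 Applications

Section 5 drops the restriction to small blind spots for a class of linear-quadratic games with Gaussian feedback. Under strategic substitutes, Theorem 2 shows that a stable society exists and that its mean belief and belief dispersion are unique. The replicator dynamic converges to them from every full-support distribution on a large compact set of models.

A single index decides whether this society is correctly specified. Just above the threshold, no single model is stable, so agents who see the same data must disagree. For a family of Cournot markets I compute a stable society explicitly. Its misspecified members refuse to believe that demand lies below a certain floor.

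### 1.4 Related Literature

The usual evolutionary foundation for rational play requires types to be unobservable (Ok and Vega-Redondo, 2001; Dekel, Ely and Yilankaya, 2007). Here types are perfectly observed and commitment can be valuable in every situation. He and Libgober (2020, 2025) show that variation across situations can protect the correct model against *dogmatic* entrants. I give conditions under which it protects against entrants who draw inferences. Heller and Winter (2020) select among belief distortions that need not be Bayesian. Fudenberg and Lanzani (2023) and Frick, Iijima and Ishii (2024) compare misspecifications in single-agent problems.

The method owes much to optimal delegation (Holmström, 1984; Alonso and Matouschek, 2008; Amador and Bagwell, 2013). A model acts as a delegation set, with the likelihood in the role of the agent. Writing payoffs in terms of an indirect utility and integrating by parts is standard there, and Kleiner (2026) does so in several dimensions. For quadratic payoffs and a rational opponent, my sign condition amounts to nonnegativity of his virtual-value measure.

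What is new is the link to misspecified learning, the treatment of general likelihoods with endogenous data, and the solution of the competition among models. The convergence proof adapts the standard relative-entropy argument for stable games (Hofbauer and Sandholm, 2009).

## 2 Environment and Stability Concept

### 2.1 Objective Primitives

The situation $\theta$ has a smooth positive density $\rho$ on an open set $\Omega\subseteq\mathbb R^d$, and $\mathbb E$ denotes expectation under $\rho$. Matched agents choose strategies from a compact convex set $\mathbb A\subset\mathbb R^n$. An agent who plays $a$ against $a'$ observes $a'$ and a consequence with law $F_\theta(a,a')$. The consequence determines her payoff, whose expectation is $u(a,a',\theta)$. Subscripts on $u$, and later on $D$ and $G$, denote partial derivatives.

**Assumption 1.** The function $u$ is smooth and $u_{11}$ is negative definite. Each situation has a unique Nash equilibrium $(a_\theta,a_\theta)$. It is interior, and the matrices $u_{11}\pm u_{12}$ are invertible there.

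Let $K(\theta,m;a,a')=D_{KL}(F_\theta(a,a')\,\|\,F_m(a,a'))$. Its Hessian in $m$ at $m=\theta$ is the Fisher information $I(\theta;a,a')$.

**Assumption 2.** The function $K$ is smooth and $I$ is positive definite. For every compact $S\subset\Omega$ and $r>0$, $K$ is bounded away from zero over $\theta\in S$, $|m-\theta|\ge r$ and all $(a,a')$.

### 2.2 Models and Blind Spots

A *model* is a nonempty, relatively closed set $M\subseteq\Omega$. The *correct model* is $\Omega$. Any other model has a nonempty open *blind spot* $\Omega\setminus M$, whose *depth* is $\sup_{\theta\in\Omega}\operatorname{dist}(\theta,M)$. A blind spot of small depth may have any shape and any number of components.

### 2.3 Equilibrium Zeitgeists and Stability

Residents hold the correct model and have population share $1-\varepsilon$. Entrants hold $M$ and have share $\varepsilon$. By Assumption 2, residents learn $\theta$ whatever is played.

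**Definition 1.** An *equilibrium zeitgeist* (EZ) assigns to each $\theta$, measurably, an entrant belief $\mu_\theta\in\Delta(M)$ and a strategy for each group against each group, such that:

1. every strategy is a best response to the opponent's strategy under its user's belief;
2. $\mu_\theta$ is supported on the minimizers over $M$ of
$$L(m)=(1-\varepsilon)K(\theta,m;a_{ER},a_{RE})+\varepsilon K(\theta,m;a_{EE},a_{EE}).$$

Here $a_{ER}$ is the entrants' strategy against residents, and similarly for $a_{RE}$ and $a_{EE}$.

The entrants' *advantage* is the expected difference between their objective payoff and the residents'.

**Definition 2.** The correct model is *stable* [*fragile*] against $M$ if, for all small $\varepsilon>0$, an EZ exists and the advantage is nonpositive [positive] in every EZ.

### 2.4 Discussion

These definitions specialize those of He and Libgober (2025) for environments with strategic certainty. The substantive restriction is that entrants choose among the laws $F_m$ that can actually occur. My stability results do not cover conjectures outside this family. In the next section, for example, an entrant who could misperceive the known slope of demand would still gain.

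## 3 Illustrative Example

Two firms choose real-valued quantities and earn $a(\theta-(a+a')/2)$. Prices contain Gaussian noise, so an adherent of a closed set $M\subseteq\mathbb R$ believes the point $m(\theta)\in M$ nearest to $\theta$. Write $e=m(\theta)-\theta$ for her error and $W=\operatorname{dist}(\theta,M)^2/2$ for her misfit.

Against a rational rival she earns the Nash profit plus $\frac29(\theta e-2e^2)$. Mild optimism pays in every situation $\theta>0$, and $e=\theta/4$ yields the Stackelberg profit.

**Proposition 1.** *Let $\theta$ have density proportional to $\theta^{s-1}\exp(-\theta)$ on $(0,\infty)$, with $s>0$. The expected gain of any model against a rational rival is*
$$\tfrac29\,\mathbb E\big[(s-4-\theta)\,W(\theta)\big].$$
*Some model has a positive gain if and only if $s>4$. Some singleton model has a positive gain if and only if $s>24$.*

Two features of the example carry over.

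**(1) Optimism comes with pessimism.** An agent who rules out an interval overestimates demand on its upper half and underestimates it on its lower half. She profits only if the stake $\theta\rho(\theta)$ is sufficiently larger on the upper half. For $s\le4$ no blind spot profits, although commitment is valuable in every situation.

**(2) Inference still helps entrants.** For $4<s\le24$ some blind spots are profitable but no dogmatic belief is. A successful entrant must confine her errors to the right situations.

## 4 When Is Correct Specification Stable?

For $m$ near $\theta$, a believer in $m$ and a believer in $\theta$ play a unique equilibrium. Let $G(\theta,m)$ be the first agent's objective payoff minus the Nash payoff. Evaluate fit at Nash play by setting
$$D(\theta,m)=K(\theta,m;a_\theta,a_\theta),\qquad W(\theta)=\min_{m\in M}D(\theta,m).$$
Write $I(\theta)=I(\theta;a_\theta,a_\theta)$ and $|v|_\theta=(v^\top I(\theta)v)^{1/2}$. The criterion involves three quantities.

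*The commitment motive.* Let $g(\theta)=G_m(\theta,\theta)$ and $X=I^{-1}g$. The vector field $X$ points toward the most profitable small error, and $|X|$ stands for $|X(\theta)|_\theta$.

*The cost of misfit.* Let $\lambda(\theta)$ be the smallest eigenvalue of $I^{-1}H$, where
$$H(\theta)=-G_{mm}(\theta,\theta)-\sum_i X_i(\theta)\,D_{\theta_i mm}(\theta,\theta).$$
The first term is the curvature of the payoff in the belief. The second corrects for a likelihood that is not a fixed quadratic form.

*The endogeneity of information.* Consider the Fisher information at the profile played when a believer in $m$ meets a believer in $\theta$. Let $\Lambda_\theta[v]$ be its derivative in $m$, at $m=\theta$, in direction $v$. Using the operator norm, put
$$\ell(\theta)=\max_{|v|_\theta=1}\ \min_{\sigma\in\mathbb R}\ \big\|I^{-1/2}\Lambda_\theta[v]I^{-1/2}-\sigma\,\mathrm{Id}\big\|.$$
So $\ell=0$ whenever play only rescales information, and in particular whenever $d=1$.

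The *invasion index* is
$$J=\frac{\operatorname{div}(\rho X)}{\rho}-\lambda .$$

**Theorem 1.** *There is a constant $C_d$, depending only on $d$, such that the following hold under Assumptions 1 and 2.*

1. *For every compact $S\subset\Omega$ there are $C,\bar\delta,\bar\varepsilon>0$ with this property. If the blind spot of $M$ lies in $S$ and has depth at most $\bar\delta$, and $0<\varepsilon\le\bar\varepsilon$, then an EZ exists. In every EZ the advantage is at most $C\,\mathbb EW$ in absolute value.*
2. *If $J<-C_d\,\ell\,|X|$ on $S$, then $\bar\delta$ and $\bar\varepsilon$ can be chosen so that the advantage of every such misspecified model is strictly negative in every EZ. The correct model is then stable against all of them.*
3. *If $J>C_d\,\ell\,|X|$ at some situation, then there are models of arbitrarily small depth against which the correct model is fragile.*

Since $W$ is quadratic in the error, part 1 says that there is no first-order gain. When $\ell=0$, parts 2 and 3 show that the sign of $J$ decides stability.

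To see where $J$ comes from, let $m^\circ(\theta)$ attain $W(\theta)$. Then $\nabla W=D_\theta(\theta,m^\circ)$ almost everywhere. Because $\int\operatorname{div}(\rho XW)=0$,
$$\mathbb E\,G(\theta,m^\circ)=\mathbb E\,\Gamma(\theta,m^\circ),\qquad \Gamma:=G+X\cdot D_\theta+\frac{\operatorname{div}(\rho X)}{\rho}\,D. \tag{1}$$
The choice $X=I^{-1}g$ cancels the term of $\Gamma$ that is linear in $m-\theta$, and $J$ is the largest coefficient of what remains.

Equilibrium beliefs differ from $m^\circ$. Where two explanations fit almost equally well, the difference can be as large as the error itself. The proof controls the average difference by showing that $m^\circ$ cannot oscillate much, whatever the shape of $M$.

The theorem has three implications.

**The distribution of situations matters in every game with a commitment motive.** We have $J=X\cdot\nabla\log\rho+\operatorname{div}X-\lambda$, and only the first term depends on $\rho$. Near any situation with $X\ne0$, small blind spots are repelled if the density falls steeply enough along $X$. Some invade if it rises steeply enough.

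**Irrelevant unknowns help entrants.** Suppose $\theta=(\theta_1,\theta_2)$, payoffs do not depend on $\theta_2$, and $K=K_1(\theta_1,m_1)+K_2(\theta_2,m_2)$. Then $\ell=0$ and $H$ vanishes on the $\theta_2$ directions, so $\lambda\le0$. The correct model is fragile as soon as $\operatorname{div}(\rho X)>0$ somewhere. A costless error about $\theta_2$ can steer inference about $\theta_1$.

**Slope misperception need not invade.** In the Cournot example of He and Libgober, moderately underestimating the slope of demand pays. Make the slope the unknown. The net price is $\beta-\theta(a+a')$ plus standard normal noise, and quantities lie in a compact interval of positive numbers with every $\beta/(3\theta)$ in its interior. Information now depends on play. Solving the first-order conditions gives
$$G=\frac{\beta^2}{9\theta}\Big[\Big(\frac{2\theta}m-1\Big)\Big(2-\frac\theta m\Big)-1\Big],\qquad D=\frac{2\beta^2}{9\theta^2}(m-\theta)^2,$$
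and hence $J=-\rho'/(4\rho)$. Small blind spots are repelled where $\rho'>0$, and some invade where $\rho'<0$.

## 5 Stable Societies in Linear-Quadratic Games

I now allow blind spots of any size and any number of competing models.

### 5.1 Defining Equilibrium Societies

Strategies lie in $\mathbb R^d$. Each match reveals $\tilde\theta=\theta+N(0,\mathrm{Id})$ and pays
$$\tilde\theta\cdot a-\tfrac12|a|^2+\gamma\,a\cdot a'+b(\tilde\theta)\cdot a',$$
where $b$ is affine and $0<\gamma^2<1/2$. The density $\rho$ need not be smooth. It has a finite second moment, is positive on a connected open set $\Omega$, and vanishes elsewhere. Write $\|\cdot\|$ for the norm of $L^2(\rho)$.

A model is any nonempty closed $M\subseteq\mathbb R^d$. It is correctly specified if it contains $\Omega$. Whatever is played, its adherents believe the point of $M$ nearest to $\theta$, which is unique for almost every $\theta$. Their misfit and error are
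$$W_M=\tfrac12\operatorname{dist}(\cdot,M)^2=\tfrac12|e_M|^2,\qquad e_M=-\nabla W_M.$$

Give models the topology of locally uniform convergence of their distance functions. The set $\mathcal M_R=\{M:\operatorname{dist}(0,M)\le R\}$ is compact. A *society* $P$ is a Borel probability measure on some $\mathcal M_R$. Let $\bar e_P$ and $\bar W_P$ be its average error and misfit. The total variance of its members' beliefs in situation $\theta$ is $2\bar W_P(\theta)-|\bar e_P(\theta)|^2$.

With $k=1/(1-\gamma^2)$, define
$$g(\theta)=k\gamma\Big(\frac{\gamma\theta}{1-\gamma}+b(\theta)\Big),\qquad A=k^2(1-2\gamma^2),\qquad c=-k^2\gamma^3.$$
Appendix A.3 shows that the fitness of $M$ in society $P$ exceeds that of the correct model by
$$\Pi(M|P)=\mathbb E\big[(g-c\,\bar e_P)\cdot e_M-A\,W_M\big]. \tag{2}$$
Let $\Pi(P'|P)$ be its average under $P'$.

**Definition 3.** A society $P$ is an *equilibrium* if $\Pi(M|P)\le\Pi(P|P)$ for every model $M$. It exhibits *disagreement* if the variance of beliefs is positive on a set of situations of positive probability.

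Finally, let $\kappa$ be the smallest number such that $\operatorname{div}(\rho g)\le\kappa\rho$ as distributions on $\mathbb R^d$, with $\kappa=\infty$ if there is none. This formulation accounts for jumps in $\rho$ and for the edges of its support.

### 5.2 Results

**Theorem 2.** *In this environment suppose that strategies are substitutes, $\gamma<0$.*

1. *An equilibrium society exists. All equilibrium societies have the same $\bar e$ and $\bar W$ almost everywhere on $\Omega$.*
2. *Let $P$ be an equilibrium, $P'$ any society and $0<\varepsilon<1$. In $(1-\varepsilon)P+\varepsilon P'$, the members of $P$ earn at least as much on average as those of $P'$. They earn strictly more unless $P'$ is also an equilibrium.*
3. *Let $R\ge6\|g\|/A+\|\theta\|$. Under the replicator dynamic from any full-support society on $\mathcal M_R$, average error converges in $L^2(\rho)$, and average misfit in $L^1(\rho)$, to their equilibrium values.*
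4. *Almost every member of an equilibrium society is correctly specified if and only if $\kappa\le A$. If $A<\kappa<A+2c$, every equilibrium society exhibits disagreement.*

Under substitutes, an error is worth less when opponents share it. This makes the competition among models a concave potential game. It also explains disagreement. For $\kappa$ just above $A$, some blind spot pays when it is rare, but none pays once everyone has it.

The Cournot game of Section 3 has $\gamma=-1/2$ and $b=0$, so $(g,A,c)=\frac29(\theta,4,1)$. A gamma density with shape $s$ has $\kappa=\frac29s$ and coefficient of variation $s^{-1/2}$, whatever its scale.

**Corollary 1.** *In this Cournot game with gamma-distributed demand, equilibrium societies are correctly specified if and only if the coefficient of variation is at least $1/2$. They exhibit disagreement if it lies strictly between $1/\sqrt6$ and $1/2$.*

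When demand is bounded away from zero, the surviving errors can sometimes be computed.

**Proposition 2.** *In the same game let $\theta=\theta_0+x$, where $\theta_0>0$ and $x$ has density proportional to $x^{s-1}$ on $(0,Z)$. Put*
$$(p,x^*)=\begin{cases}\big(1,\ \theta_0\frac{s+1}{5-s}\big)&\text{if }0<s\le2,\\[3pt] \big(\frac{4-s}{s},\ \theta_0\frac{s}{4-s}\big)&\text{if }2<s<4,\end{cases}$$
*and suppose $x^*<Z$. The society in which a share $p$ holds the model $[\theta_0+x^*,\infty)$ and the rest are correctly specified is an equilibrium. Hence every equilibrium has mean error $p(x^*-x)_+$ and belief variance $p(1-p)(x^*-x)_+^2$.*

With uniform demand and a wide enough support, everyone denies that demand can fall below $1.5\,\theta_0$. With $s=3$, a third of this society holds a floor and the rest are rational. Both societies resist every closed set of demand levels, not only other floors.

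Complements work in the opposite direction.

**Proposition 3.** *Suppose $0<\gamma<(\sqrt5-1)/2$. Some model $M^*$ strictly outperforms every model $M$ with $\|e_M-e_{M^*}\|>0$ in every two-model society where $M^*$ has a strict majority. An equilibrium society with disagreement is strictly outperformed by some subpopulation of its own that enters at any positive share.*

## 6 Concluding Discussion

A blind spot is a restricted kind of commitment, because the likelihood decides when each false belief is adopted. In the smooth environments studied here, that restriction removes the first-order gain from bias. Whether rational expectations survive then depends on how situations are distributed, as well as on the game.

Two limits remain. Theorem 1 is local, and when $\ell\,|X|>0$ its conditions leave a band that I do not resolve. Theorem 2 is global, but it relies on quadratic payoffs and Gaussian feedback. It pins down the mean and dispersion of beliefs, and I do not claim that the distribution of models is unique.

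## Appendix A: Omitted Proofs from the Main Text

### A.1 Proof of Proposition 1

The gain formula is (2) against a correctly specified society. Since $e=-W'$ and $e^2=2W$,
$$\mathbb E[\theta e-2e^2]=\int W\,[(\theta\rho)'-4\rho].$$
The boundary terms vanish because $W$ grows at most quadratically. Now $(\theta\rho)'=(s-\theta)\rho$, which gives the stated expression. It is nonpositive if $s\le4$. If $s>4$, it is positive for any blind spot inside $(0,s-4)$.

The mean and variance of $\theta$ both equal $s$. So the singleton $\{s+x\}$ has $\mathbb E[\theta e-2e^2]=sx-2x^2-3s$, whose maximum over $x$ is $s^2/8-3s$. ∎

### A.2 Proof of Theorem 1

Fix a compact $S$, and consider blind spots in $S$ of depth at most $\delta$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\delta+\varepsilon\to0$ and are uniform over situations, models and EZs. If $\theta\in M$, both groups learn $\theta$ and play Nash, so only the blind spot contributes to the advantage. Let $t(\theta)=\min_{m\in M}|m-\theta|_\theta$.

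**Step 1: Beliefs, play and existence.** By Assumption 2, $K$ is bounded below by a positive multiple of $\min\{|m-\theta|^2,1\}$. Near the diagonal it is bounded above by a multiple of $|m-\theta|^2$. Both bounds are uniform over $\theta\in S$ and all profiles. So, whatever is played, minimizers of $L$ and of $D(\theta,\cdot)$ over $M$ exist and lie within $O(t)$ of $\theta$.

A belief $\mu$ affects play only through the marginal utility $\phi_\mu=\int u_1(\cdot,\cdot,m)\,d\mu\in C^1(\mathbb A^2;\mathbb R^n)$. Every subjective game is concave and so has an equilibrium. If both beliefs are supported near $\theta$, compactness and uniqueness of Nash equilibrium put all its equilibria near $(a_\theta,a_\theta)$. The Jacobian of the first-order conditions is invertible there by Assumption 1. By the implicit function theorem, the equilibrium is unique and is a $C^1$ function of the two marginal utilities. For point beliefs it is smooth in the beliefs. In particular, all play is within $O(t)$ of Nash play.

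Send each belief on a suitable compact neighborhood of $\theta$ in $M$ to the set of beliefs supported on the minimizers of the resulting $L$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by the Kakutani–Fan–Glicksberg theorem. The fixed points form a compact-valued correspondence in $\theta$ with a closed graph, which has a Borel selection. Hence an EZ exists.

**Step 2: The advantage in one situation.** Let $U(\mu,\mu')$ be the objective payoff of belief $\mu$ against belief $\mu'$. The entrants' payoff minus the residents' is
$$\Delta(\mu)=(1-\varepsilon)\,[U(\mu,\theta)-U(\theta,\theta)]+\varepsilon\,[U(\mu,\mu)-U(\theta,\mu)].$$
For a point belief $m$, the first bracket is $G(\theta,m)$. Both brackets vanish at $m=\theta$ and have gradient $g$ there. So, for a measurable minimizer $m^\circ(\theta)$ of $D(\theta,\cdot)$ over $M$,
$$\Delta(m^\circ)=G(\theta,m^\circ)+O(\varepsilon t^2).$$

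Let $\zeta(\theta)=\int|m-m^\circ(\theta)|_\theta\,d\mu_\theta(m)$. In the $C^1$ norm,
$$\phi_{\mu_\theta}-\phi_{m^\circ}=u_{1\theta}(\cdot,\cdot,\theta)\int(m-m^\circ)\,d\mu_\theta+O(t\zeta).$$
Since $\Delta$ is $C^1$ in $\phi$, it follows that $\Delta(\mu_\theta)-\Delta(m^\circ)=g\cdot\int(m-m^\circ)\,d\mu_\theta+o(\zeta)$. Also $|g\cdot v|\le|X|\,|v|_\theta$ and $W=(1+o(1))\,t^2/2$. Therefore
$$|\Delta(\mu_\theta)-G(\theta,m^\circ)|\le(|X|+o(1))\,\zeta+o(W). \tag{3}$$

**Step 3: Cancelling the first-order term.** The function $W$ is Lipschitz, being locally a minimum of uniformly smooth functions, and it vanishes outside $S$. Wherever it is differentiable, $D(\cdot,m^\circ(\theta))$ touches it from above, so $\nabla W=D_\theta(\theta,m^\circ)$. This proves (1).

On the diagonal $m=\theta$ we have $D=0$ and $D_\theta=D_m=0$. Differentiating along the diagonal gives $D_{\theta m}=-I$ and $D_{\theta\theta}=I$. Hence, on the diagonal,
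$$\Gamma=0,\qquad \Gamma_m=g-IX=0,\qquad Q:=\Gamma_{mm}=\frac{\operatorname{div}(\rho X)}{\rho}\,I-H.$$
The largest eigenvalue of $I^{-1}Q$ is $J$. With $e=m^\circ-\theta$, Taylor's theorem gives
$$\mathbb E\,G(\theta,m^\circ)=\tfrac12\,\mathbb E[e^\top Qe]+o(\mathbb EW),\qquad W=\tfrac12(1+o(1))\,|e|_\theta^2. \tag{4}$$

**Step 4: Endogenous data.**

**Lemma A.1.** *There is a constant $C_d$ such that, for every $\xi>0$ and every positive continuous $w$ on $\Omega$,*
$$\int w\,\zeta\le C_d\int w\,(\ell+\xi)\,W$$
*in every EZ once $\delta$ and $\varepsilon$ are small enough.*

*Proof.* Below, $C$ denotes constants that depend only on $d$. Fix $z$ in the blind spot and choose linear coordinates in which $I(z)=\mathrm{Id}$. Put $t=t(z)$ and $\eta=3\ell(z)+\xi$. Let $B$ be the ball of radius $t/10$ about $z$, with concentric dilates $2B$ and $3B$, and let $N$ be the closed ball of radius $2t$.

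For $\theta\in3B$, minimizers of $L$ and of $D(\theta,\cdot)$ lie within $(1+o(1))\operatorname{dist}(\theta,M)$ of $\theta$, and so lie in $N$. On $N\times N$ we have $D_{\theta m}=-\mathrm{Id}+o(1)$ and $D_{\theta\theta}=\mathrm{Id}+o(1)$.

*(a) Equilibrium beliefs nearly minimize $D$.* Let $\theta\in B$, and let $\tilde I$ be the Hessian of $L$ at $\theta$. The gradient of $K$ in $m$ vanishes at $m=\theta$ for every profile, and play is within $O(t)$ of Nash play. So on $N$,
$$\nabla L(m)-D_m(\theta,m)=(\tilde I-I(\theta))(m-\theta)+O(t^3).$$
By Step 1, $\tilde I-I(\theta)=\Lambda_\theta[v]+o(t)$, where $v=\int(m-\theta)\,d\mu_\theta$ has length at most $(1.1+o(1))t$. Also $|m-\theta|\le2.1t$ on $N$.

By the definition of $\ell$, there is then a scalar $\sigma=O(t)$ such that $L-(1+\sigma)D(\theta,\cdot)$ has gradient of length at most $(3\ell(z)+o(1))t^2$ on $N$. Consequently,
$$D(\theta,m)\le D(\theta,m')+\eta t^2|m-m'|\quad\text{for all } m\in\operatorname{supp}\mu_\theta,\ m'\in M\cap N. \tag{5}$$

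*(b) The discrepancy is bounded by the oscillation of $m^\circ$.* Let $r=8\sqrt d\,\eta t^2$, which is less than $t/10$ for small $\delta$. Let $\mathcal H$ consist of the $2d$ vectors of length $r$ parallel to the axes. Given $m\in\operatorname{supp}\mu_\theta$, put $y=|m-m^\circ(\theta)|$ and choose $h\in\mathcal H$ with $h\cdot(m-m^\circ(\theta))\ge ry/\sqrt d$.

Let $m'=m^\circ(\theta+h)$, so that $D(\theta+h,m')\le D(\theta+h,m)$. Add this to (5) and use $D_{\theta m}=-\mathrm{Id}+o(1)$ to obtain
$$h\cdot(m-m')\le(\eta t^2+o(r))\,|m-m'|\le\frac r{4\sqrt d}\,|m-m'|.$$
With $\omega=|m'-m^\circ(\theta)|$, this gives $y/\sqrt d-\omega\le(y+\omega)/(4\sqrt d)$, and so $y\le2\sqrt d\,\omega$. Thus
$$\zeta(\theta)\le C\sum_{h\in\mathcal H}|m^\circ(\theta+h)-m^\circ(\theta)|. \tag{6}$$

*(c) The oscillation is small on average.* On $3B$, $W$ is a minimum of functions whose Hessians are at most $2\,\mathrm{Id}$. So $V(\theta)=|\theta-z|^2-W(\theta)$ is convex there, and $|\nabla V|\le Ct$. The Hessian of a smooth convex function is bounded in norm by its trace. For such a function the divergence theorem gives
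$$\int_B|\nabla V(\theta+h)-\nabla V(\theta)|\le r\int_{2B}\operatorname{div}\nabla V\le Cr\,|B|.$$
The bound between the outer terms passes to our $V$ by mollification.

Since $\nabla W=D_\theta(\cdot,m^\circ)$, the estimates on $D_{\theta m}$ and $D_{\theta\theta}$ give, almost everywhere,
$$|m^\circ(\theta+h)-m^\circ(\theta)|\le2|\nabla W(\theta+h)-\nabla W(\theta)|+4r\le2|\nabla V(\theta+h)-\nabla V(\theta)|+8r.$$
Combining this with (6), and writing $B_z$ for $B$,
$$\frac1{|B_z|}\int_{B_z}\zeta\le Cr\le C\,(\ell(z)+\xi)\,W(z). \tag{7}$$
This inequality does not depend on the choice of linear coordinates.

*(d) Integration.* Multiply (7) by $w(z)$, integrate over the blind spot, and exchange the order of integration. Fix $\theta$ in the blind spot, and consider the points $z$ with $|z-\theta|_\theta\le t(\theta)/20$. For small $\delta$, each lies in the blind spot and satisfies
$$0.9\,t(\theta)\le t(z)\le1.1\,t(\theta),\qquad\theta\in B_z,\qquad w(z)\ge w(\theta)/2.$$
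Moreover, $|B_z|$ is at most $3^d$ times the volume of this set of points. The integrated left side of (7) is therefore at least $(2\cdot3^d)^{-1}\int w\zeta$. ∎

**Step 5: Conclusion.** Apply Lemma A.1 with $w=\rho\,(|X|+\xi)$. Since $\xi$ is arbitrary, (3) and (4) yield
$$\Big|\,\text{advantage}-\tfrac12\,\mathbb E[e^\top Qe]\,\Big|\le\mathbb E\big[(C_d\,\ell\,|X|+o(1))\,W\big]. \tag{8}$$
Part 1 follows because $Q$, $\ell$ and $X$ are bounded on $S$. Part 2 follows because $\frac12e^\top Qe\le(J+o(1))W$, the continuous function $J+C_d\ell|X|$ has a negative maximum on $S$, and $\mathbb EW>0$.

For part 3, choose coordinates in which the given situation is $0$, $I(0)=\mathrm{Id}$, and the first axis is an eigenvector of $Q(0)$ with eigenvalue $J(0)$. Let the blind spot be the thin box
$$\{\theta:\ |\theta_1|<\delta,\ |\theta_j|<r_0\text{ for }j>1\}\subset S=[-r_0,r_0]^d.$$
At distance more than $3\delta$ from the side faces, $m^\circ$ lies on a face $|m_1|=\delta$, and $D_m(\theta,m^\circ)$ is normal to that face. So $e$ makes an angle of order $r_0$ with the first axis. The rest of the box accounts for a fraction of order $\delta/r_0$ of $\mathbb EW$.

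Choose $r_0$ small, and then $\delta$ and $\bar\varepsilon$ small. By (8), the advantage divided by $\mathbb EW$ is then at least $J(0)-C_d\ell(0)|X(0)|$ minus an arbitrarily small amount. It is therefore positive in every EZ with $\varepsilon\le\bar\varepsilon$. ∎

### A.3 Proof of Theorem 2

**Payoffs.** Agents with errors $e$ and $e'$ solve $a=\theta+e+\gamma a'$ and $a'=\theta+e'+\gamma a$. They depart from the Nash strategy $\theta/(1-\gamma)$ by $x=k(e+\gamma e')$ and $x'=k(e'+\gamma e)$. The first agent earns the Nash payoff plus
$$\Big(\frac{\gamma\theta}{1-\gamma}+b(\theta)\Big)\cdot x'-\tfrac12|x|^2+\gamma\,x\cdot x'.$$
The terms that involve $e$ sum to $g\cdot e-\frac A2|e|^2-c\,e\cdot e'$. This proves (2). Note that $A>0$, and that $c>0$ when $\gamma<0$.

**Continuity.** The set $\mathcal M_R$ is compact by the Arzelà–Ascoli theorem, since a limit of distance functions is the distance function of its zero set. If $M_j\to M$, nearest points converge wherever the nearest point of $M$ is unique. Because $|e_{M_j}|\le R+|\theta|$, the map $M\mapsto e_M$ is continuous into $L^2(\rho)$. So $P\mapsto(\bar e_P,\bar W_P)$ is continuous from the weak topology into $L^2(\rho)\times L^1(\rho)$.

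Define the potential $\Phi(P)=\mathbb E[g\cdot\bar e_P-A\bar W_P]-\frac c2\|\bar e_P\|^2$. Expanding the square gives
$$\Phi(P')-\Phi(P)=\Pi(P'|P)-\Pi(P|P)-\tfrac c2\|\bar e_{P'}-\bar e_P\|^2. \tag{9}$$
For $P_\varepsilon=(1-\varepsilon)P+\varepsilon P'$, (2) gives
$$\Pi(P'|P_\varepsilon)-\Pi(P|P_\varepsilon)=\Pi(P'|P)-\Pi(P|P)-\varepsilon c\,\|\bar e_{P'}-\bar e_P\|^2. \tag{10}$$
By (9), every equilibrium maximizes $\Phi$ over all societies. Conversely, every maximizer is an equilibrium, by (9) applied to $P_\varepsilon$ as $\varepsilon\to0$.

**Part 1.** Take $R\ge6\|g\|/A+\|\theta\|$, and let $P$ maximize $\Phi$ among societies on $\mathcal M_R$. Then $\Pi(M|P)\le\Pi(P|P)$ on $\mathcal M_R$. Comparison with the model $\mathbb R^d$ gives $\Pi(P|P)\ge0$ and $\Phi(P)\ge0$. The latter implies $c\|\bar e_P\|\le2\|g\|$.

If $M\notin\mathcal M_R$, then $\|e_M\|\ge\operatorname{dist}(0,M)-\|\theta\|>6\|g\|/A$. Hence
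$$\Pi(M|P)\le3\|g\|\,\|e_M\|-\tfrac A2\|e_M\|^2<0.$$
So $P$ is an equilibrium.

Two equilibria have the same potential, so by (9) they have the same $\bar e$. Their average misfits are locally Lipschitz with gradient $-\bar e$, and so differ by a constant on the connected set $\Omega$. Equality of the potentials forces this constant to be zero.

**Part 2.** The right side of (10) is nonpositive. If it is zero, then $\Pi(P'|P)=\Pi(P|P)$ and $\bar e_{P'}=\bar e_P$. By (9), $P'$ then maximizes $\Phi$.

**Part 3.** The payoff kernel is bounded and continuous on $\mathcal M_R^2$. For bounded measurable kernels the replicator dynamic has a unique solution for all times (Oechssler and Riedel, 2001). It satisfies
$$\log\frac{dP_\tau}{dP_0}(M)=\int_0^\tau\big[\Pi(M|P_v)-\Pi(P_v|P_v)\big]\,dv.$$
The derivative of $\Phi(P_\tau)$ is the variance of fitness under $P_\tau$, so $\Phi(P_\tau)$ is nondecreasing.

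Let $P'$ have a bounded density with respect to $P_0$. Nonnegativity of $D_{KL}(P'\|P_\tau)$, together with (9), gives
$$\infty>D_{KL}(P'\|P_0)\ge\int\log\frac{dP_\tau}{dP_0}\,dP'\ge\int_0^\tau[\Phi(P')-\Phi(P_v)]\,dv.$$
Thus $\lim_\tau\Phi(P_\tau)\ge\Phi(P')$. Such $P'$ are weakly dense, because $P_0$ has full support. Every weak limit point of $P_\tau$ therefore maximizes $\Phi$ on $\mathcal M_R$, and is an equilibrium by the proof of part 1. Compactness, continuity and part 1 give the convergence.

**Part 4.** I first show that
$$\kappa=\sup\big\{\mathbb E[g\cdot e_M]/\mathbb EW_M:\ \mathbb EW_M>0\big\}. \tag{11}$$
The inequality $\operatorname{div}(\rho g)\le\alpha\rho$ means that
$$\mathbb E[\alpha\varphi+g\cdot\nabla\varphi]\ge0 \tag{12}$$
for all smooth, compactly supported $\varphi\ge0$.

Suppose (12) holds. By mollification it holds for compactly supported Lipschitz $\varphi\ge0$. Apply it to $\chi(\theta/j)W_M(\theta)$, where $\chi$ is a smooth cutoff equal to one on the unit ball. The term containing $\nabla\chi$ is bounded by a constant times $(1+|\theta|^2)\mathbf 1\{|\theta|\ge j\}$. Dominated convergence gives $\mathbb E[g\cdot e_M]\le\alpha\,\mathbb EW_M$.

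Conversely, suppose this last inequality holds for all models. The complement of the open ball of radius $r$ about $z$ has misfit $w_r(\theta-z)$, where $w_r(y)=(r-|y|)_+^2/2$. So (12) holds for every translate of $w_r$. Integrating over $z$ against $\varphi(z)\ge0$ shows that it holds for the convolution $\varphi*w_r$. Divide by $\int w_r$ and let $r\to0$ to obtain (12) for $\varphi$. This proves (11).

By (2) and (11), a correctly specified society is an equilibrium if and only if $\kappa\le A$. In that case part 1 gives $\bar W=0$ on $\Omega$ in every equilibrium, so almost every model contains $\Omega$.

Finally, let $A<\kappa<A+2c$, and suppose an equilibrium $P$ has no disagreement. Then some model $M$ has $e_M=\bar e_P$ almost everywhere and $\Pi(M|P)=\Pi(P|P)\ge0$. Since $\kappa>A$, we have $\mathbb EW_M>0$. But
$$\Pi(M|P)=\mathbb E[g\cdot e_M]-(A+2c)\,\mathbb EW_M\le(\kappa-A-2c)\,\mathbb EW_M<0,$$
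a contradiction. ∎

### A.4 Proof of Proposition 2

Use $x$ as the variable. The proposed society has $\bar e=p(x^*-x)_+$. Put
$$T(x)=(\theta_0+x-\bar e(x))\,s\,x^{s-1}-4x^s.$$
Take any model, with error $e=-W'$. Integrating (2) by parts shows that its payoff $\Pi$ is a fixed positive multiple of $\int_0^ZTe-4Z^sW(Z)$. A second integration by parts, on $(x^*,Z)$, turns this into
$$\int_0^{x^*}Te\;+\;T(x^*)W(x^*)+\int_{x^*}^ZT'W-(\theta_0+Z)\,s\,Z^{s-1}W(Z).$$

On $[x^*,Z]$,
$$T=x^{s-1}[s\theta_0-(4-s)x],\qquad T'=s\,x^{s-2}[(s-1)\theta_0-(4-s)x].$$
In both cases of the proposition $(4-s)x^*\ge s\theta_0$, so $T(x^*)\le0$ and $T'<0$. The last three terms are therefore nonpositive. They vanish for the floor model and for the correct model.

On $(0,x^*)$,
$$T=x^{s-1}\big[s(\theta_0-px^*)+(s+sp-4)x\big].$$
If $2<s<4$, this is identically zero, so both models are optimal. If $s\le2$, it integrates to zero and changes sign at most once, from positive to negative. The belief $m=\theta+e$ of any model is nondecreasing in $\theta$, so $\int_0^{x^*}Tm\le0$. Equality holds when $m$ is constant on $(0,x^*)$, so the floor model is optimal.

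The society is thus an equilibrium. Theorem 2 transfers its mean and variance to every other equilibrium. ∎

### A.5 Proof of Proposition 3

The hypothesis gives $c<0$ and $A+c>0$. Identities (9) and (10) hold for either sign of $c$. For a society with a single model,
$$\Phi(M)=\mathbb E[g\cdot e_M]-\tfrac{A+c}2\|e_M\|^2.$$
This is zero at $\mathbb R^d$, negative outside some $\mathcal M_R$, and continuous on that compact set. So it has a maximizer $M^*$. By (9) and (10), an entrant $M$ with share $\varepsilon$ has advantage at most $c(\frac12-\varepsilon)\|e_M-e_{M^*}\|^2$, which is negative for $\varepsilon<1/2$.

If an equilibrium $P$ exhibits disagreement, then conditioning $P$ on some set of positive mass gives a society $P'$ with $\bar e_{P'}\ne\bar e_P$. Almost all models in an equilibrium are equally fit, so $\Pi(P'|P)=\Pi(P|P)$. By (10), the advantage of $P'$ is $-\varepsilon c\,\|\bar e_{P'}-\bar e_P\|^2>0$. ∎
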